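\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{AWGN Capacity with a Finite Energy Buffer Observed at the Receiver: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study an AWGN channel whose transmitter stores harvested energy in a finite buffer. The available energy $S$ is known at both ends. The harvests are i.i.d.\ with a positive, finite mean, and energy is either continuous or quantized. Deekshith, Sharma and Rajesh state that the capacity is the supremum of $I(X;W|S)$ over Markov policies and their stationary distributions, where $X$ is the input and $W$ the output. We show that this statement is false: the rate is achievable, but it is strictly below capacity whenever the buffer size is positive. The capacity is the supremum of $I(X;W,S'|S)$ over the same policies, where $S'$ is the next state. A formula of this type is known for finite alphabets. We give a short proof for the present model which uses no ergodic theory and no recurrence assumption.
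\end{abstract}

\section{Introduction}
Channels with energy harvesting transmitters have been studied for a range of storage models. With an unlimited buffer, the AWGN capacity is that of a channel whose average power equals the mean harvest (\cite{OU}, \cite{RSV}). With a finite buffer, each input affects the constraints on later inputs. For this case \cite{SNO} gives multi-letter expressions and approximations to within a constant.

\cite{DSR} treats the finite buffer with buffer state information at the receiver (BSIR). Its main result, Theorem~1, identifies the capacity with a single letter quantity, which we call $C_0$. The proof classifies the buffer chains into ergodic classes and Harris sets, and then uses the theory of asymptotically mean stationary (AMS) processes.

The closest later work is \cite{OTUY}, on a discrete memoryless channel with BSIR. It expresses the capacity by directed information, and reduces this to a stationary form under sufficient conditions. It builds on \cite{CB}, which obtains a single letter feedback capacity for finite state channels under strong irreducibility and aperiodicity. \cite{TM} approaches such channels by dynamic programming, and counts the observed next state as part of the output. \cite{SSP} weakens the conditions of \cite{CB} to connectivity, for finite alphabets. Its argument combines rate splitting, a reduction to policies with a unique stationary distribution, and a separate technique to obtain stationarity in the converse. \cite{WCG} derives the analogous formula for finite unichain decision processes.

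In this paper we look for a simple proof of the BSIR capacity. Theorem~1 of \cite{DSR} cannot be proved as stated, because it is false. The transmitter controls the buffer, so the buffer level itself carries information to the receiver. For i.i.d.\ harvests with a positive, finite mean, we prove the corrected formula, for continuous as well as quantized energy and for every initial charge. We recover the achievability half of the statement in \cite{DSR}. We also show that its converse half fails for every positive buffer size.

Both halves of the corrected formula come from one device, a frame which starts and ends with an empty buffer. Successive frames form a memoryless channel, which gives achievability. The time average over one frame is exactly stationary, which gives the converse. The long run behaviour of the buffer chain is never examined.

Several ingredients are borrowed. The form of the answer is that of \cite{OTUY}, \cite{CB}, \cite{SSP}. Coding over strategies is due to \cite{Sh}. Waiting silently for a recharge appears in \cite{SNO}, and steering a channel to a chosen state in \cite{DG}. Time averaged state--action laws are standard in stochastic control (\cite{Alt}), and concavity in the joint law is used in \cite{SSP}.

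Section II sets up the model. Section III states the capacity. Section IV compares it with $C_0$ and gives an explicit counterexample to \cite{DSR}. Section V concludes, and the appendices contain the proofs.

\section{Model and Notation}
The model is that of \cite{DSR}. Energies lie in a set $\mathcal Q$, which is either $[0,\infty)$ or, for quantized energy, $\{0,1,2,\dots\}$. The buffer has size $\Gamma\in\mathcal Q$ and holds $E_k$ when slot $k$ begins. The initial charge $E_1\in\mathcal Q\cap[0,\Gamma]$ is fixed but arbitrary. The harvests $Y_k\in\mathcal Q$ are i.i.d.\ with
\[
0<\mathbb E[Y]<\infty .
\]
Thus we drop the second moment condition of \cite{DSR}, and we exclude only the source which never harvests. The state is $S_k=E_k+Y_k$, written $\hat E_k$ in \cite{DSR}. The input must satisfy $X_k^2\in\mathcal Q$ and $X_k^2\le S_k$. Then
\[
W_k=X_k+N_k,\qquad E_{k+1}=\min\{\Gamma,\,S_k-X_k^2\}.
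\]
The $N_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, independent of the harvests. We put $Z_k=(W_k,S_{k+1})$. Logarithms are to base 2.

A code of length $n$ and rate $R$ carries a message $M$, uniform on $\lceil 2^{nR}\rceil$ values. The input $X_k$ is a measurable function of $(M,S^k)$, and the decoder observes $(S^n,W^n)$. The capacity $C\in[0,\infty]$ is the supremum of the rates at which the average error probability $P_e^{(n)}$ can be made to tend to $0$.

A law $P$ of a pair $(S,X)$ is \emph{admissible} if $S,X^2\in\mathcal Q$ and $X^2\le S$ a.s. For such a pair, take independent copies $N$ and $Y$ of the noise and the harvest, independent of $(S,X)$. Define
\begin{gather*}
W=X+N,\qquad E'=\min\{\Gamma,S-X^2\},\\
S'=E'+Y,\qquad Z=(W,S'),\\
J(P)=I(X;Z|S),\qquad J_0(P)=I(X;W|S).
\end{gather*}
Let $\mathcal P$ be the set of admissible laws for which $S'$ and $S$ have the same distribution. An element of $\mathcal P$ is a Markov policy $s\mapsto P_{X(s)}$ together with one of its stationary distributions $\pi$. The quantity in Theorem~1 of \cite{DSR} is
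\begin{equation}\label{c0}
C_0=\sup_{P\in\mathcal P}J_0(P)=\sup_{\pi,\,P_{X(s)}}\int I(X(s);W)\,\pi(ds).
\end{equation}
In \cite{DSR} the ergodic classes of a policy are considered one at a time. This gives the same supremum, since the integral is linear in $\pi$ and every stationary distribution is a mixture of ergodic ones.

We use the chain rule, data processing, Fano's inequality and the following two textbook results (\cite{PW}).
\begin{itemize}
\item[(F1)] \emph{Shannon's theorem.} On a memoryless channel with standard Borel alphabets, input $V$ and output $O$, every rate below $I(V;O)$ is achievable, for any input law. The value $I(V;O)=\infty$ is allowed.
\item[(F2)] The divergence $D(\mu\|\nu)$ between probability measures on $\mathbb R^2$ is jointly lower semicontinuous under weak convergence. This is needed only in Appendix B.
\end{itemize}

\section{Capacity with BSIR}
This section states our main result.

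\begin{theorem}\label{T1}
In the model of Section II, for every buffer size $\Gamma\in\mathcal Q$ and every initial charge,
\begin{equation}\label{cap}
C=\sup_{P\in\mathcal P} I(X;W,S'|S),
\end{equation}
where both sides may be infinite.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\noindent\textbf{Remarks:} Markov policies suffice, as \cite{DSR} asserts, but the objective is different. Our random code follows one Markov policy outside an arbitrarily small expected fraction of the slots. Its signal is i.i.d.\ from frame to frame, hence AMS and ergodic, as \cite{DSR} requires. The converse applies to all codes, and it is unchanged if the encoder is randomized or has output feedback.

\section{Comparison with the Rate $C_0$}
By the chain rule,
\begin{equation}\label{split}
J(P)=J_0(P)+I(X;S'|S,W).
\end{equation}
The last term is missing from (\ref{c0}). It is lost at the start of the converse in \cite{DSR}, where $I(M;W^n,S^n)$ is replaced by $I(M;W^n|S^n)$. That step needs $I(M;S^n)=0$, which need not hold when the inputs drive the state. The next theorem shows what remains true.

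\begin{theorem}\label{T2}
In the model of Section II the following hold.
\begin{itemize}
\item[(a)] Every rate below $C_0$ is achievable.
\item[(b)] Every sequence of rate $R$ codes with $P_e^{(n)}\to0$ satisfies
\[
R\le C_0+\liminf_{n\to\infty}\tfrac1n I(M;S^n).
\]
\item[(c)] $C=C_0$ if $\Gamma=0$, and $C>C_0$ if $\Gamma>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection*{Example: Signalling Through the Buffer}
The failure can be checked without either theorem. For $P\in\mathcal P$, stationarity gives $\mathbb E[S]\le\Gamma+\mathbb E[Y]<\infty$ and
\[
\mathbb E[S]=\mathbb E[S']\le\mathbb E[S]-\mathbb E[X^2]+\mathbb E[Y].
\]
Hence $\mathbb E[X^2]\le\mathbb E[Y]$. Also $I(X;W|S)\le I(X;W)$, since $S-X-W$ is a Markov chain. Therefore
\begin{equation}\label{ub}
C_0\le\tfrac12\log\left(1+\mathbb E[Y]/\sigma^2\right).
\end{equation}

Take $Y\equiv1$, $\Gamma=1$ and $\sigma^2=1$, so that $C_0\le\frac12$. To send bits $b_1,b_2,\dots$, transmit
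\[
X_k=\sqrt{S_k-b_k},
\]
which is allowed because $S_k\ge1$. Then $E_{k+1}=b_k$ and $S_{k+1}=1+b_k$. The receiver reads $n-1$ bits from $S^n$ without error, so
\[
C\ge1>\tfrac12\ge C_0 .
\]
With uniform bits this is a Markov policy, and $E_2,E_3,\dots$ are i.i.d. So the example meets the ergodicity requirements of \cite{DSR}. It works for both choices of $\mathcal Q$. For continuous energy, $b_k$ may be any number in $[0,1]$, and $C=\infty$.

\section{Conclusions}
We have determined the BSIR capacity of the finite buffer AWGN channel for i.i.d.\ harvests with a positive, finite mean. The next buffer state must be counted as a channel output. The expression in \cite{DSR} omits it, and is an achievable rate which equals the capacity only when there is no buffer. Since the transmitter can empty and refill its buffer, the corrected formula follows from Shannon's theorem and Fano's inequality.

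\section*{Appendix A\\ Proof of Theorem 1}
Write $C^*$ for the right side of (\ref{cap}).

\smallskip\noindent\textbf{Mixtures:}
Let $B$ select the admissible law $P_b$ with probability $\lambda_b$. Given $(S,X)$, the output $Z$ is independent of $B$. Hence
\begin{align}
J\Big(\sum_b\lambda_bP_b\Big)&=I(B,X;Z|S)\nonumber\\
&=I(B;Z|S)+\sum_b\lambda_bJ(P_b).\label{mix}
\end{align}
Since $J\ge0$, it follows for admissible $P$ and any finitely many weights $\lambda_b\ge 0$ that
\begin{equation}\label{dom}
P\ge\sum_b\lambda_bP_b\ \Longrightarrow\ J(P)\ge\sum_b\lambda_bJ(P_b).
\end{equation}
Here the hypothesis is an inequality of measures, and the remainder is treated as one more component of the mixture. The same statements hold for $J_0$, with $W$ in place of $Z$.

\smallskip\noindent\textbf{Frames:}
By a \emph{procedure} we mean a causal, possibly randomized rule for transmitting in $n$ slots from a starting charge $e\in\mathcal Q\cap[0,\Gamma]$. The charge may be random, independently of the harvests and the noise. For $m\ge1$, the \emph{frame} of the procedure has $L=m+n+1$ slots. It starts with an empty buffer and runs as follows.
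\begin{enumerate}
\item Send $0$ in the first $m-1$ slots. If $S_m\ge\Gamma$, call the frame \emph{good} and send $\sqrt{S_m-e}$, which leaves exactly $e$ in the buffer. Otherwise send $0$.
\item In the next $n$ slots, run the procedure if the frame is good, and send $0$ if it is not.
\item In the last slot send $\sqrt{S_L}$, which empties the buffer.
\end{enumerate}
The frame is good exactly when $Y_1+\dots+Y_m\ge\Gamma$. The probability $p_m$ of this event tends to $1$, since $\mathbb E[Y]>0$. The event depends only on the first $m$ harvests, so in a good frame the procedure runs with its original law.

\begin{lemma}\label{L1}
Let $P_k$ be the law of $(S_k,X_k)$ in slot $k$ of a procedure. For each $m$ there is a $\bar P\in\mathcal P$ with
\[
\bar P\ge\frac{p_m}{m+n+1}\sum_{k=1}^nP_k .
\]
\end{lemma}
\begin{proof}
Let $\bar P$ be the average of the laws of (state, input) over the $L$ slots of the frame. Step 2 gives the inequality. Under $\bar P$, the law of $S$ is the average of the laws of the frame's states $S_1,\dots,S_L$. The law of $S'$ is the average for $S_2,\dots,S_{L+1}$. The frame starts and ends empty, so $S_1$ and $S_{L+1}$ both have the law of $Y$. The two averages are therefore equal.
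\end{proof}

\noindent\textbf{Achievability:}
Fix $P\in\mathcal P$, with policy $P_{X(s)}$ and state law $\pi$. Let $f(s,\cdot)$ be the quantile function of $P_{X(s)}$. For each letter
\[
v=(e,u_1,\dots,u_n)\in(\mathcal Q\cap[0,\Gamma])\times(0,1)^n,
\]
consider the procedure which starts with charge $e$ and sends $X_k=f(S_k,u_k)$. From here on, slots are numbered within the procedure.

Send $v$ by running its frame. The receiver sees whether the frame is good. If it is, the receiver records $O=(S_1,Z^n)$, all of which is observed within the frame. Otherwise it records an erasure. Every frame starts empty and uses fresh harvests and noise. Thus consecutive frames are uses of a memoryless channel from $v$ to $O$.

Choose the input $V=(E_1,U^n)$ with independent components. Let $E_1$ be distributed as $E'$ under $P$, and let each $U_k$ be uniform. Then $S_1\sim\pi$, and by stationarity every $(S_k,X_k)$ has law $P$. Erasures are independent of $V$, so $I(V;O)=p_mI(V;S_1,Z^n)$. Moreover,
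\begin{align*}
I(V;S_1,Z^n)&\ge I(U^n;Z^n|S_1)\\
&=\sum_{k=1}^nI(U^n;Z_k|S_1,Z^{k-1})\\
&\stackrel{(a)}{\ge}\sum_{k=1}^nI(X_k;Z_k|S_1,Z^{k-1})\stackrel{(b)}{=}nJ(P).
\end{align*}
Step (a) holds because $(S_1,Z^{k-1})$ contains $S_k$ and $X_k=f(S_k,U_k)$. For (b), $(X_k,Z_k)$ is a function of $S_k$ and $(U_k,N_k,Y_{k+1})$, and this triple is independent of $(S_1,Z^{k-1})$.

Spend one slot to discard the initial charge, fill the block with frames, and stay silent in the fewer than $L$ slots left over. By (F1),
\[
C\ge\frac{p_m\,n}{m+n+1}\,J(P).
\]
Let $n\to\infty$ and then $m\to\infty$. Taking the supremum over $P$ gives $C\ge C^*$.

\smallskip\noindent\textbf{Converse:}
Take codes of rate $R$ with $P_e^{(n)}\to0$. With its random message, each code is a procedure. Let $P_k$ be its laws. For any $m$ with $p_m>0$,
\begin{align*}
(1-P_e^{(n)})nR-1&\stackrel{(a)}{\le} I(M;Z^n|S_1)\\
&=\sum_{k=1}^nI(M;Z_k|S_1,Z^{k-1})\\
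&\le\sum_{k=1}^nI(M,S_1,Z^{k-1},X_k;Z_k|S_k)\\
&\stackrel{(b)}{=}\sum_{k=1}^nJ(P_k)\stackrel{(c)}{\le}\frac{m+n+1}{p_m}\,C^*.
\end{align*}
Step (a) is Fano's inequality, since $(S_1,Z^n)$ contains the decoder's observations and $S_1$ is independent of $M$. Step (b) holds because, given $(S_k,X_k)$, the output $Z_k$ is independent of the message and the past. Step (c) is Lemma~\ref{L1} combined with (\ref{dom}). Divide by $n$, and let $n\to\infty$ and then $m\to\infty$. This gives $R\le C^*$. \hfill$\square$

\section*{Appendix B\\ Proof of Theorem 2}
Part (a) follows from Theorem~\ref{T1} and (\ref{split}).

For (b), $X^n$ is a function of $(M,S^n)$, and $N^n$ is independent of this pair. Hence
\begin{align*}
I(M;W^n|S^n)&=h(W^n|S^n)-h(N^n)\\
&\le\sum_{k=1}^n\big[h(W_k|S_k)-h(N_k)\big]=\sum_{k=1}^nJ_0(P_k).
\end{align*}
By Lemma~\ref{L1} and (\ref{dom}), the last sum is at most $(m+n+1)C_0/p_m$. Add $I(M;S^n)$, apply Fano's inequality, and take limits as in the converse above.

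For (c), if $\Gamma=0$ then $S'=Y$ is independent of $(S,X,W)$, and so $J=J_0$. Now let $\Gamma>0$ and suppose that $C=C_0$. This value is finite by (\ref{ub}). We reach a contradiction in five steps.

\smallskip\noindent\emph{Step 1: Some $P\in\mathcal P$ attains $C_0$.}
On $\mathcal P$ we have $X^2\le S$, and $S$ is stochastically dominated by $\Gamma+Y$. So $\mathcal P$ is tight, and $X^2$ is uniformly integrable over $\mathcal P$. Admissibility and stationarity are preserved under weak limits. Hence $\mathcal P$ is compact and $\mathbb E[X^2]$ is continuous on it. We have
\[
J_0(P)=\frac{\log e}{2\sigma^2}\,\mathbb E[X^2]-D(P_{S,W}\|P_S\times P_N).
\]
By (F2), $J_0$ is upper semicontinuous, so it attains its supremum. Fix a maximizer $P$, with state law $\pi$.

\smallskip\noindent\emph{Step 2: Under $P$, $E'=g(S)$ for some function $g$.}
Theorem~\ref{T1} gives $J(P)\le C=J_0(P)$. By (\ref{split}), $J(P)=C$ and $I(X;S'|S,W)=0$. Therefore
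\[
E'+\mathbb E[Y]=\mathbb E[S'|S,X,W]=\mathbb E[S'|S,W]\quad\text{a.s.},
\]
and so $E'=G(S,W)$ a.s.\ for some $G$. The law of $(S,X,W)$ has a strictly positive density with respect to the product of $P$ and Lebesgue measure. By Fubini's theorem there is a $w$ with $E'=G(S,w)$ $P$-a.s. Take $g=G(\cdot,w)$.

\smallskip\noindent\emph{Step 3: Let $Q$ be admissible with state law $\pi$. Then every event $A$ concerning $(S,S')$ which is null under $P$ is null under $Q$.}
The idea is that an otherwise impossible output carries unbounded information per unit cost (cf.\ \cite{Ver}).

Suppose $A$ is null under $P$ and has probability $a>0$ under $Q$. Consider the one slot procedure whose starting charge is distributed as $E'$ under $P$, and which uses the policy of $Q$. Its law is $Q$. Lemma~\ref{L1} gives $\bar P\in\mathcal P$ and $c>0$ with $\bar P\ge cQ$. For $0<\epsilon<1$ put
\[
P_\epsilon=(1-\epsilon)P+\epsilon\bar P,\qquad \lambda=1-\epsilon+\epsilon c,\qquad \delta=\epsilon c/\lambda .
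\]
Then $P_\epsilon\in\mathcal P$ and $P_\epsilon\ge\lambda[(1-\delta)P+\delta Q]$.

Let $B$ select $Q$ with probability $\delta$, and $P$ otherwise. Then $B$ is independent of $S$. The event $A$ has probability $\delta a$, and on it $B$ has a.s.\ selected $Q$. Hence
\[
I(B;Z|S)=I(B;S,Z)\ge I(B;1_A)\ge\delta a\log(1/\delta).
\]
By (\ref{dom}) and (\ref{mix}),
\[
J(P_\epsilon)\ge(1-\epsilon)C+\epsilon ca\log(1/\delta).
\]
Since $\delta\to0$ as $\epsilon\to0$, this exceeds $C$ for small $\epsilon$, contrary to Theorem~\ref{T1}.

\smallskip\noindent\emph{Step 4: Under $P$, $X^2=S$ and $S$ has the law of $Y$. Also, $Y$ is unbounded.}
Let $y_0$ and $y_1$ be the essential infimum and supremum of $Y$. The event $\{S'<g(S)+y_0\}$ is null under $P$. Apply Step 3 to the policy $X=\sqrt S$, for which $S'=Y$. The event is null for this policy only if $g=0$ $\pi$-a.s. Since $\Gamma>0$, this forces $X^2=S$ under $P$. Then $S'=Y$, so $\pi$ is the law of $Y$.

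If $y_1<\infty$, the event $\{S'>y_1\}$ is null under $P$. For the policy $X=0$ we have $S'=\min\{\Gamma,S\}+Y$. The event then has positive probability, because $\pi$ is not concentrated at $0$. This contradicts Step 3, so $y_1=\infty$.

\smallskip\noindent\emph{Step 5: $P$ does not maximize $J_0$.}
Let $b(s)$ be the capacity of the Gaussian channel with the two inputs $\pm\sqrt s$. It is nondecreasing in $s$, is at most $1$, and is attained by equiprobable signs. By Step 4, $J_0(P)\le\mathbb E[b(Y)]$.

The uniform input on $\{0,\pm\sqrt s\}$ has mutual information tending to $\log3>1$ as $s\to\infty$. Choose $t\ge\Gamma$ such that this information exceeds $1$ for all $s\ge t$. Use the ternary input when $s\ge t$, and equiprobable $\pm\sqrt s$ when $s<t$.

Under this policy the buffer is a Markov chain on $\{0,\Gamma\}$, so it has a stationary distribution. This yields $\tilde P\in\mathcal P$ with state $\tilde S=\tilde E+Y\ge Y$. Since $Y$ is unbounded, $\tilde S\ge t$ with positive probability. Hence
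\[
J_0(\tilde P)>\mathbb E[b(\tilde S)]\ge\mathbb E[b(Y)]\ge J_0(P)=C_0,
\]
which contradicts the definition of $C_0$. Thus $C\ne C_0$, and $C>C_0$ by part (a). \hfill$\square$

\end{document}
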